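# On a Short Proof of Strong Consistency for Stochastic Optimization in Reproducing Kernel Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper gives a short, self-contained proof of the theorem of Norkin and Keyzer (2009) that regularized sample average solutions in a Reproducing Kernel Hilbert Space converge uniformly, with probability one, to the optimal decision rule of least norm. The probabilistic argument is a single exchange of two observations, applied to a suitably weighted loss. It yields both the mean error bound and almost sure convergence, and it uses no concentration inequality, martingale, subgradient or weak topology. The original condition $m\lambda^4(m)/\ln m\to\infty$ on the regularization parameter is relaxed to $m\lambda^2(m)/\ln m\to\infty$.

**Keywords:** stochastic optimization, Reproducing Kernel Hilbert Space (RKHS), regularization, stability, exchangeable pair, strong consistency.

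## 1. Introduction

When the distribution in a stochastic optimization problem is known only through $m$ observations, a decision rule can be chosen by minimizing the average observed loss plus $\lambda$ times a squared RKHS norm. Norkin and Keyzer (2009) studied this method for convex Lipschitz losses and $\lambda=\lambda(m)\to0$. Their main result, Theorem 2, has two parts. With probability one, the risks converge to the optimal value if $m\lambda^2(m)/\ln m\to\infty$, and the rules converge uniformly to the optimal rule of least norm if $m\lambda^4(m)/\ln m\to\infty$. Their proof combines the stability theorem of Bousquet and Elisseeff (2002), the inequalities of McDiarmid and Hoeffding, and a weak convergence argument.

The literature offers two other routes to such results. The first bounds the distance between the empirical and the true regularized minimizers by an average of independent subgradients, see Steinwart and Christmann (2008; Ch. 5, 6), Combettes *et al.* (2018) and Areces *et al.* (2026). It needs a tail or moment inequality for vector sums. Unless the loss is differentiable, as in Milz (2023), it also needs a theorem representing a subgradient of an integral as the integral of a measurable selection of subgradients.

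The second route is through stability. Shalev-Shwartz *et al.* (2010) bound the expected excess risk by exchanging one observation for an independent copy. Tail bounds are then obtained in a separate step: from a vector martingale inequality in Liu *et al.* (2017), and from an inequality of McDiarmid's type in Escande (2023). Klochkov and Zhivotovskiy (2021) and Nguyen-Cung and Nguyen (2026) obtain sharper tail bounds for the excess risk from deeper moment inequalities.

The present paper removes that separate step. We make the same exchange after multiplying the excess loss by the $p$th power of the distance to the true regularized minimizer. This bounds the moment of order $p+2$ of the distance by its moment of order $p$, and Markov's inequality completes the argument. The device of exchanging under a power weight comes from Stein's method, see Chatterjee (2007; proof of Theorem 1.5(iii)). What is offered as new is its application to the optimality inequality of the minimizer, and the resulting proof. No novelty is claimed for the sharper statements, which the two routes above can also deliver.

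Section 2 fixes notation. Sections 3 and 4 state three theorems, each implying the theorem with the same number in Norkin and Keyzer (2009). Section 5 gives an application and an example, and Section 6 concludes. The Appendix contains the proofs.

## 2. Reproducing Kernel Hilbert Spaces

Let $\Omega\subseteq\mathbb R^n$ be closed. Let $H_k$ be a Hilbert space of real functions on $\Omega$ with reproducing kernel $k$, so that $k(\cdot,\omega)\in H_k$ and $f(\omega)=\langle f,k(\cdot,\omega)\rangle_k$. As in Norkin and Keyzer (2009; Section 3), the functions in $H_k$ are continuous.

Two facts are needed. First, if $k(\omega,\omega)\le K^2$ on $\Omega$, the Cauchy–Schwarz inequality gives

$$\|f\|_\infty:=\sup_{\omega\in\Omega}|f(\omega)|\le K\|f\|_k. \tag{1}$$

Second, $H_k$ is separable, because a function orthogonal to $k(\cdot,\omega)$ for all $\omega$ in a countable dense subset of $\Omega$ vanishes by continuity.

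## 3. Stochastic Optimization in RKHS

For a Borel probability measure $P$ on $\Omega$ and a loss $c\colon\Omega\times\mathbb R\to[0,\infty)$, consider the problem

$$R(f):=\int_\Omega c(\omega,f(\omega))\,P(d\omega)\to\min_{f\in F}, \tag{2}$$

and denote its solution set by $F^*$.

ASSUMPTION A (feasible set). One of the following holds:

(i) $F=H_k$ and $F^*\neq\emptyset$;

(ii) $F=\{f\in H_k:\|f\|_k\le C^*\}$.

ASSUMPTION B (loss and kernel). The loss is continuous in its first argument, and there are finite constants $L,C,K$ such that for all $\omega\in\Omega$:

(i) $c(\omega,\cdot)$ is convex and $L$-Lipschitz;

(ii) $c(\omega,0)\le C$;

(iii) $k(\omega,\omega)\le K^2$.

These are the assumptions of Norkin and Keyzer (2009). For independent observations $\omega^1,\omega^2,\dots$ with law $P$ and for $\lambda>0$, put

$$R_m(f)=\frac1m\sum_{i=1}^m c(\omega^i,f(\omega^i)),\qquad R_m^\lambda(f)=R_m(f)+\lambda\|f\|_k^2 .$$

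The *kernel minimizer* $f_m^\lambda$ is the unique minimizer of $R_m^\lambda$ on $F$.

**Theorem 1** (bound on the expected risk). *Under Assumptions A and B, for all $\lambda>0$, $m\ge1$ and $f^*\in F^*$,*

$$E\,R(f_m^\lambda)\le R(f^*)+\frac{2L^2K^2}{\lambda m}+\lambda\|f^*\|_k^2. \tag{3}$$

Up to the constant, (3) is due to Shalev-Shwartz *et al.* (2010). In place of its middle term, Norkin and Keyzer have

$$2\,\frac{2C+L\|f^*\|_\infty}{\sqrt m}+\frac{LK(5LK+2\sqrt{\lambda C})}{\lambda\sqrt m},$$

with $\lambda C^*$ instead of $\sqrt{\lambda C}$ in case A(ii). Both versions are at least $5L^2K^2/(\lambda\sqrt m)$, so (3) implies their bounds.

## 4. Strong Consistency of Kernel Minimizers

DEFINITION 1. The *normal minimizer* of (2) is the element of $F^*$ of least norm.

Lemma 3 below shows that it exists and is unique. In this section it is denoted by $f^*$.

**Theorem 2** (strong consistency). *Let Assumptions A and B hold, and let $\lambda(m)>0$ satisfy*

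$$\lambda(m)\to0,\qquad m\lambda^2(m)/\ln m\to\infty. \tag{4}$$

*Then, with probability one,*

$$\|f_m^{\lambda(m)}-f^*\|_k\to0,\qquad \|f_m^{\lambda(m)}-f^*\|_\infty\to0,\qquad R(f_m^{\lambda(m)})\to R(f^*).$$

This contains both parts of the original theorem, since $\lambda^4(m)\le\lambda^2(m)$ for large $m$.

**Theorem 3** (consistency with a rate in mean). *Let Assumptions A and B hold. For $m\ge2$ let $\lambda(m)=\Lambda(\ln m)^\varepsilon/m^{1/4}$, where $\Lambda>0$ and $1/4<\varepsilon\le1$. Then the conclusions of Theorem 2 hold, and*

$$E\,R(f_m^{\lambda(m)})-R(f^*)\le\frac{2L^2K^2}{\Lambda(\ln m)^\varepsilon m^{3/4}}+\frac{\|f^*\|_k^2\,\Lambda(\ln m)^\varepsilon}{m^{1/4}}. \tag{5}$$

The original estimate has the same last term, and its other terms add up to at least $5L^2K^2/(\Lambda(\ln m)^\varepsilon m^{1/4})$. It therefore follows from (5).

## 5. Applications to Statistical Learning

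### 5.1. *Quantile Regression*

Let $\omega=(\omega_1,\omega_2)$ with a bounded real response $\omega_2$, and let the kernel be bounded, continuous and dependent on the inputs $\omega_1$ only. For $0<\nu<1$, the loss $c(\omega,y)=\max\{(1-\nu)(y-\omega_2),\,\nu(\omega_2-y)\}$ satisfies Assumption B with $L=1$. If the conditional $\nu$-quantile function is the only solution of (2), then under Assumption A and (4) the kernel minimizers converge to it uniformly with probability one.

### 5.2. *Sharpness of the Exponent*

The exponent 2 in (4) cannot be lowered, even for estimating a median. Let $P$ be uniform on $\Omega=\{-1,1\}$, and take $k\equiv1$, $F=H_k=\mathbb R$ and $c(\omega,y)=|y-\omega|$. Then $F^*=[-1,1]$, and the normal minimizer is $0$. On $[-1,1]$ we have $R_m(y)=1-\bar\omega_m y$, where $\bar\omega_m$ is the sample mean.

For $\lambda=m^{-1/2}$, the kernel minimizer therefore equals $\sqrt m\,\bar\omega_m/2$ whenever this number lies in $(-1,1)$. By the central limit theorem it does not tend to $0$ in probability, although $m\lambda^a/\ln m\to\infty$ for every $a<2$.

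## 6. Conclusions

Strong consistency and the mean error bound follow from quadratic growth at a regularized minimizer and one exchange of observations. Apart from measurability, the kernel enters only through (1). The proofs apply unchanged to any closed convex $F\subseteq H_k$ on which (2) has a solution.

## Appendix: Proofs

Norkin and Keyzer (2009) control the risk and the norm of $f_m^\lambda$, and then recover its convergence through the weak topology. We estimate directly its distance to the minimizer $f^\lambda$ on $F$ of

$$R^\lambda(f)=R(f)+\lambda\|f\|_k^2 .$$

None of the results cited in this paper is assumed in the proofs.

Write $\|\cdot\|=\|\cdot\|_k$ and $M=LK$. By (1) and Assumption B, the function $c(\omega,g(\omega))$ is continuous in $(\omega,g)$, convex and $M$-Lipschitz in $g$, and at most $C+M\|g\|$. Hence $R$ and $R_m$ are finite, convex and $M$-Lipschitz.

### A1. Bounds

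The first lemma is standard.

**Lemma 1** (quadratic growth). *Let $J=Q+\lambda\|\cdot\|^2$, where $\lambda>0$ and $Q\colon F\to[0,\infty)$ is convex and continuous. Then $J$ has a unique minimizer $u$ on $F$, and*

$$\lambda\|g-u\|^2\le J(g)-J(u)\qquad\text{for all } g\in F. \tag{6}$$

*Proof.* For $g,h\in F$ and $0<t<1$,

$$\inf_F J\le J(tg+(1-t)h)\le tJ(g)+(1-t)J(h)-\lambda t(1-t)\|g-h\|^2 .$$

Taking $t=1/2$ shows that a minimizing sequence is Cauchy, and its limit $u$ is a minimizer. Taking $h=u$, dividing by $t$ and letting $t\to0$ gives (6), which implies uniqueness. ∎

Thus $f^\lambda$ and $f_m^\lambda$ are well defined, and $f_m^\lambda$ is a symmetric function of the sample. It is also measurable. Indeed, let $\{g_j\}$ be dense in $F$. The first $g_j$ with $R_m^\lambda(g_j)<\inf_i R_m^\lambda(g_i)+1/s$ is a Borel function of the sample, and by (6) it tends to $f_m^\lambda$ as $s\to\infty$.

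The next lemma is the main step.

**Lemma 2** (weighted exchange). *Put $D=\|f_m^\lambda-f^\lambda\|$ and $G=R^\lambda(f_m^\lambda)-R^\lambda(f^\lambda)$. Then $D$ is bounded, and for every integer $p\ge0$, with $D^0=1$,*

$$\lambda\,E D^{p+2}\le E[GD^p]\le\frac{2(p+1)M^2}{\lambda m}\,E D^p. \tag{7}$$

*Proof.* Write $f=f_m^\lambda$ and $\ell(\omega,g)=c(\omega,g(\omega))-c(\omega,f^\lambda(\omega))$. The function $\ell(\omega,\cdot)$ is $M$-Lipschitz and vanishes at $f^\lambda$. By (6) and the inequality $R_m^\lambda(f)\le R_m^\lambda(f^\lambda)$,

$$\lambda D^2\le G\le\int_\Omega\ell(\omega,f)\,P(d\omega)-\frac1m\sum_{i=1}^m\ell(\omega^i,f). \tag{8}$$

The right side is at most $2MD$. Hence $D\le2M/\lambda$, all expectations below are finite, and the first inequality in (7) holds.

Replace $\omega^1$ by a new independent observation $\omega^0$. Let $f'$ be the resulting kernel minimizer and let $D'=\|f'-f^\lambda\|$. Adding the inequalities (6) for the two samples, we get

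$$2\lambda\|f'-f\|^2\le\frac{\ell(\omega^1,f')-\ell(\omega^1,f)+\ell(\omega^0,f)-\ell(\omega^0,f')}{m}\le\frac{2M}{m}\|f'-f\|.$$

This gives the stability estimate of Bousquet and Elisseeff (2002):

$$\|f'-f\|\le\frac{M}{\lambda m}. \tag{9}$$

Now multiply (8) by $D^p$ and take expectations. For the integral, note that $f'$ has the law of $f$ and is independent of $\omega^1$. In the sum, all terms have the same expectation by symmetry. Therefore

$$E[GD^p]\le E\big[\ell(\omega^1,f')\,(D')^p-\ell(\omega^1,f)\,D^p\big]. \tag{10}$$

Let $r=\max\{D,D'\}$. Since $|\ell(\omega^1,f)|\le Mr$ and $|D'-D|\le\|f'-f\|$, the expression in brackets equals

$$\big(\ell(\omega^1,f')-\ell(\omega^1,f)\big)(D')^p+\ell(\omega^1,f)\big((D')^p-D^p\big)\le(1+p)\,Mr^p\,\|f'-f\|. \tag{11}$$

Finally, $Er^p\le ED^p+E(D')^p=2ED^p$, so (9)–(11) give the second inequality in (7). ∎

The product estimate (11) is the only addition to the usual argument for the mean, which is the case $p=0$. It takes the place of the concentration inequalities in earlier proofs.

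*Proof of Theorem 1.* We have

$$R(f_m^\lambda)\le R^\lambda(f_m^\lambda)=R^\lambda(f^\lambda)+G\le R(f^*)+\lambda\|f^*\|^2+G.$$

Take expectations and use (7) with $p=0$. ∎

### A2. Proof of Consistency

The next lemma is a classical property of regularization (Tikhonov and Arsenin, 1977). Its proof uses the Cauchy sequence argument familiar from monotone operator theory, cf. Crandall and Pazy (1969).

**Lemma 3** (vanishing regularization). *Problem (2) has a unique normal minimizer $f^*$, and $\|f^\lambda-f^*\|\to0$ as $\lambda\downarrow0$.*

*Proof.* By the definition of $f^\lambda$,

$$R(f^\lambda)+\lambda\|f^\lambda\|^2\le R(g)+\lambda\|g\|^2\qquad\text{for all } g\in F. \tag{12}$$

In particular, $\|f^\lambda\|\le\|g\|$ for every $g\in F^*$. So the norms $\|f^\lambda\|$ are bounded in case A(i), and in case A(ii) they are at most $C^*$.

For $0<\mu<\lambda$, adding the inequalities (6) for $R^\lambda$ and $R^\mu$ gives

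$$\|f^\mu-f^\lambda\|^2\le\frac{\lambda-\mu}{\lambda+\mu}\big(\|f^\mu\|^2-\|f^\lambda\|^2\big).$$

Hence $\|f^\lambda\|^2$ is monotone and has a finite limit as $\lambda\downarrow0$. The same inequality then shows that $f^\lambda$ is Cauchy, with a limit $f^*\in F$.

Passing to the limit in (12) gives $f^*\in F^*$, and we also have $\|f^*\|\le\|g\|$ for all $g\in F^*$. Such an element is unique because $F^*$ is convex and $\|\cdot\|^2$ is strictly convex. ∎

*Proof of Theorem 2.* Let $D_m=\|f_m^{\lambda(m)}-f^{\lambda(m)}\|$ and fix $\delta>0$. For an integer $q\ge1$, Markov's inequality and (7) with $p=0,2,\dots,2q-2$ give

$$\Pr\{D_m>\delta\}\le\frac{ED_m^{2q}}{\delta^{2q}}\le\left(\frac{4qM^2}{\delta^2\,m\lambda^2(m)}\right)^q .$$

Take $q=\lceil\ln m\rceil$. By (4) the fraction in parentheses tends to zero, so for large $m$ the probability is at most $e^{-2q}\le m^{-2}$. The Borel–Cantelli lemma, applied for $\delta=1,\frac12,\frac13,\dots$, shows that $D_m\to0$ with probability one. By Lemma 3,

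$$\|f_m^{\lambda(m)}-f^*\|\le D_m+\|f^{\lambda(m)}-f^*\|\to0$$

with probability one. Uniform convergence follows from (1), and the risks converge because $R$ is Lipschitz. ∎

*Proof of Theorem 3.* Here $\lambda(m)\to0$ and $m\lambda^2(m)/\ln m=\Lambda^2\sqrt m\,(\ln m)^{2\varepsilon-1}\to\infty$, so Theorem 2 applies. Substituting $\lambda(m)$ into (3) gives (5). ∎
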